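\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\paradot}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\paranodot}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{cap}

\title{\bf On Prediction and Active Learning\\ for Arbitrary Time-Invariant Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which time-invariant classes of probability measures on
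finite-alphabet sequences can be predicted on average. Time invariance
restricts the class and not its members: every closed class that is stable
under conditioning on the past qualifies, and so does every union of such
classes. We show that there is a largest predictable time-invariant class. It
consists of the measures for which the past carries, on average, $o(k)$
information about the next $k$ letters. One explicit predictor attains the
minimax loss of all time-invariant classes simultaneously, and this loss obeys a
variational principle which extends the one for topological entropy. We then
prove the corresponding theorem for active learning. One model-free policy
attains the minimax regret rate of every time-invariant class of environments
that forgive past actions. This gives a necessary and sufficient condition for
such a class, countable or not, to admit a self-optimizing policy.
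\end{abstract}

\tableofcontents

\section{Introduction}

Letters $x_1,x_2,\dots$ of a finite alphabet $\X$ arrive one at a time. They are
drawn from an unknown measure $\mu$, and before each letter a forecaster
announces probabilities for it. No forecaster succeeds for all $\mu$, so one
fixes a class $\cC$ of measures and asks for a predictor $\rho$ whose forecasts
approach the true conditional probabilities whenever $\mu\in\cC$.

Each of the classical positive results concerns one class. Laplace's rule handles
i.i.d.\ measures, Solomonoff's mixture handles computable measures
\cite{Sol78}, and B.~Ryabko's mixture $\rho_R$ of Markov predictors handles
stationary measures, with errors averaged over time \cite{Rya88}. D.~Ryabko and
Hutter \cite{RH06} asked for the general law behind these examples. They proved
that dominance, $\rho(x_1\dots x_n)\ge c_n\mu(x_1\dots x_n)$ with
subexponentially decreasing $c_n$, suffices for prediction in expected average,
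and they proposed a programme which can be put as three questions.

\paradot{General questions}
Which classes admit a predictor? How is the predictor to be constructed? What
are the answers in active learning, where the data respond to the learner's
actions?

\paradot{Earlier work}
If a class can be predicted in expected average KL divergence, then some
countable mixture of its members predicts it \cite{Rya10}, and such mixtures also
attain the minimax loss \cite{Rya20}. Separability of the class and sublinear
growth of its channel capacity are each sufficient for this kind of prediction,
but neither is necessary \cite{Rya10}. For almost sure convergence, Noguchi
\cite{Nog15} shows that a class is predictable exactly when its members are
eventually generated by some countable family of conditioning rules. The mixture,
or the family of rules, has to be found anew for each class.

In active learning, Bayes-optimal policies are self-optimizing for a countable
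class whenever any policies are \cite{Hut02}. Self-optimizing policies are known
for connected finite POMDPs \cite{EKM05}, for finite-memory environments whose
value does not depend on the initial state \cite{FMVW10}, and for countable
classes of value-stable environments \cite{RH08}. The last paper poses the
problem of finding necessary and sufficient conditions without countability.

We answer the three questions for the classes that are \emph{time-invariant}.
After a word $w$ has been observed, the future is governed by the conditional
measure $\mu^w$, which we call a \emph{state} of $\mu$. A model with an unknown
initial condition contains the states of each of its members. This is so for
Markov and hidden Markov models, chains with infinite memory, dynamical systems
observed through noise, and recurrent networks. Every closed class with this
property is time-invariant, as is every union of such classes.
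Definition~\ref{def:inv} asks for less still. Every measure belongs to some
time-invariant class, so nothing like stationarity or mixing is assumed.

\paranodot{The first result}
concerns prediction. Pick a time $\tau$ uniformly from $\{0,\dots,n-1\}$, and let
\begin{equation}\label{eq:kappa}
 \kappa(\mu)=\lim_{k\to\infty}\limsup_{n\to\infty}\frac1k\,
 I\bigl((\tau,x_1,\dots,x_\tau);\,(x_{\tau+1},\dots,x_{\tau+k})\bigr),
\end{equation}
where $I(\cdot\,;\cdot)$ is mutual information. This is the long-run price per
letter paid by a newcomer who knows $\mu$ but has missed the past. We prove that
\emph{the minimax average KL loss of every time-invariant class $\cC$ equals
$\sup_{\mu\in\cC}\kappa(\mu)$, and $\rho_R$ attains it}
(Theorem~\ref{th:var}). The class $\{\mu:\kappa(\mu)=0\}$ is itself
time-invariant, so it is the largest predictable one (Theorem~\ref{th:largest}).

The criterion is checked one measure at a time, and the size of the class plays
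no role. In particular, any union of predictable time-invariant classes is
predictable. An unknown parameter, of whatever dimension, is therefore never an
obstacle to prediction. Only an unknown state can be.

\paranodot{The second result}
is that active learning behaves in the same way, for environments in which past
mistakes can be repaired. We define a number $\beta(\mu)$, the reward per step
lost by a newcomer, and construct a policy $\pi^*$ which uses no model. \emph{For
every time-invariant class of such environments the minimax regret rate equals
$\sup_{\mu\in\cC}\beta(\mu)$, and $\pi^*$ attains it} (Theorem~\ref{th:act}).
Thus $\pi^*$ is self-optimizing whenever any policy is, including one designed
for the class. This happens whenever the class is predictable under every policy,
and in particular under subexponential dominance (Theorem~\ref{th:predact}).

\paradot{Origin of the ideas}
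That little information between past and future makes Markov predictors accurate
is shown in \cite{SKLV18}; the quantity goes by the name of predictive
information \cite{BNT01}. Running an expert or bandit algorithm on blocks of
growing length is also a familiar device \cite{FM06,PH05,ADT12}. What is new here
is the converse, that on a time-invariant class nothing does better than these
methods, together with the resulting exact criteria. The chain of states goes back
to Blackwell and Knight \cite{Bla57,Kni75}, and its limiting distributions are
used in fractal geometry \cite{Fur08,HS12}. Our passage to a stationary limit is
modelled on Misiurewicz's proof of the variational principle \cite{Mis76}. The
aim of succeeding whenever success is possible appears in adaptive control
\cite{Mar85} and in Hanneke's theory of supervised learning \cite{Han21}.

\paradot{Contents}
Section~\ref{sec:def} defines states, time invariance and the information
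quantities. Section~\ref{sec:pred} treats prediction and Section~\ref{sec:act}
active learning. Section~\ref{sec:misc} applies the results to recurrent models
and shows that the hypotheses cannot be dropped. Section~\ref{sec:concl} states
what remains open.

\section{Notation and Definitions}\label{sec:def}

Logarithms are natural, $x_{s:t}$ stands for $x_s\dots x_t$, and $x_{<t}$ for
$x_{1:t-1}$. Let $\cP$ be the set of probability measures on $\X^\infty$. With
convergence of the probabilities of all words it is a compact metrizable space. A
predictor $\rho$ specifies a distribution $\rho(\cdot|w)$ for every word $w$, and
thereby a measure. Its errors at time $t$ are
\[
 d_t(\mu,\rho)=\sum_{b\in\X}\mu(b|x_{<t})\log\frac{\mu(b|x_{<t})}{\rho(b|x_{<t})},
 \qquad
 a_t(\mu,\rho)=\sum_{b\in\X}\bigl|\mu(b|x_{<t})-\rho(b|x_{<t})\bigr|,
\]
and $\bar d_n,\bar a_n$ are their averages over $t\le n$. Expectations of these
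errors are taken under the first argument. As in \cite{RH06}, $\rho$
\emph{predicts} $\mu$ in the sense $d$, $a$, $\bar d$ or $\bar a$ if that error
tends to zero $\mu$-a.s., and in the sense $\E\bar d$ or $\E\bar a$ if its
expectation does. By Pinsker's inequality, $\E\bar a$ is the weakest of the six.
The chain rule gives
\[
 n\,\E\bar d_n(\mu,\rho)=\E\log\frac{\mu(x_{1:n})}{\rho(x_{1:n})} .
\]
We write $\rho'=\frac12(\rho+\lambda)$, where $\lambda$ is the uniform i.i.d.\
measure. Then
\begin{equation}\label{eq:cont}
 \log\frac{\mu(x_{1:n})}{\rho'(x_{1:n})}\le
 \log2+\min\Bigl\{\log\frac{\mu(x_{1:n})}{\rho(x_{1:n})},\ n\log|\X|\Bigr\}.
\end{equation}

\paradot{States and priors}
For $\mu(w)>0$ put $\mu^w(u)=\mu(wu)/\mu(w)$. The state at time $t$ is the random
measure $S_t=\mu^{x_{1:t}}$. A \emph{prior} is a Borel probability measure $W$ on
$\cP$, and $\overline W=\int\nu\,dW(\nu)$ is its mixture. Priors form a compact
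metrizable space under weak convergence. One step of time acts on them by
\[
 \int f\,d(TW)=\int\sum_{b\in\X}\nu(b)f(\nu^b)\,dW(\nu),
\]
where terms with $\nu(b)=0$ are read as zero. For continuous $f$ the integrand is
continuous, so $T$ is a continuous affine map. A prior $Q$ is \emph{stationary}
if $TQ=Q$, and in that case $\overline Q$ is a stationary measure.

The state of $\mu$ at a uniformly chosen time before $n$ has distribution
\[
 Q_n(\mu)=\frac1n\sum_{t=0}^{n-1}T^t\delta_\mu .
\]
The limit points of this sequence are the \emph{limit priors} of $\mu$. They are
stationary, since $TQ_n(\mu)-Q_n(\mu)$ has total variation norm at most $2/n$.

A class $\cC$ \emph{carries} $W$ if $W(B)=1$ for every Borel set $B\supseteq\cC$.
We never need $\cC$ to be measurable. We use only that a nonnegative Borel
function then satisfies $\inf_\cC f\le\int f\,dW\le\sup_\cC f$.

\begin{definition}[Time invariance]\label{def:inv}
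A nonempty class is \emph{time-invariant} if it carries every limit prior of each
of its members. It is \emph{homogeneous} if it is closed and contains all states
of each of its members.
\end{definition}

Homogeneous classes are time-invariant, and any union of time-invariant classes
is time-invariant.

\paradot{Information}
Let $H_k(\nu)$ be the entropy of the first $k$ letters under $\nu$. For stationary
$\nu$, both $H_k(\nu)/k$ and $H_{k+1}(\nu)-H_k(\nu)$ decrease to the entropy rate
$h(\nu)$. The mutual information between $\nu\sim W$ and $k$ letters drawn from
$\nu$ is
\[
 J_k(W)=H_k(\overline W)-\int H_k\,dW\ \ge0,
\]
a continuous concave function of $W$. By the chain rule,
\begin{equation}\label{eq:chain}
 H_n(\mu)=n\int H_1\,dQ_n(\mu).
\end{equation}
For stationary $Q$ it follows that $\int H_k\,dQ=k\int H_1\,dQ$. Hence $J_k(Q)/k$
decreases to the \emph{information rate}
\[
 J(Q)=h(\overline Q)-\int H_1\,dQ\ \ge 0 .
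\]

\begin{lemma}[\boldmath $\kappa$ as an information rate]\label{lem:kappa}
The outer limit in \eqref{eq:kappa} is nonincreasing, and $\kappa(\mu)$ is the
maximum of $J(Q)$ over the limit priors $Q$ of $\mu$.
\end{lemma}

\begin{proof}
The mutual information in \eqref{eq:kappa} is $J_k(Q_n(\mu))$. Its upper limit in
$n$ is the maximum of $J_k$ over the compact set of limit priors. On this set the
continuous functions $J_k/k$ decrease to $J$. By compactness their maxima decrease
to the maximum of $J$.
\end{proof}

We shall twice use the strong law for martingales \cite[Ch.~VII]{Shi96}: if
$\zeta_i$ are martingale differences, $0<b_i\uparrow\infty$ and
$\sum_i\E\zeta_i^2/b_i^2<\infty$, then $b_n^{-1}\sum_{i\le n}\zeta_i\to0$ a.s.

\section{Prediction for Time-Invariant Classes}\label{sec:pred}

Let $\rho_L^k$ predict the first $k$ letters uniformly, and afterwards apply
Laplace's add-one rule separately in each context of length $k$. Following
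\cite{Rya88}, put $\rho_R=\sum_{k\ge0}2^{-k-1}\rho_L^k$.

Laplace's rule gives a word of length $m$ with letter counts $m_b$ the probability
$\binom{m+|\X|-1}{m}^{-1}\prod_bm_b!/m!$. An i.i.d.\ measure gives it at most
$\prod_bm_b!/m!$. Applying this in each context, we get constants $\gamma_k$ such
that
\begin{equation}\label{eq:markov}
 -\log\rho_R(x_{1:n})\le-\sum_{t=k+1}^n\log q(x_t|x_{t-k:t-1})+\gamma_k\log(n+1)
\end{equation}
for every word $x_{1:n}$ and every Markov kernel $q$ of order $k$.

The next two lemmas bound the loss from above and from below by the same quantity.

\begin{lemma}[Upper bound]\label{lem:up}
Let $\mu_j\in\cP$ and $n_j\to\infty$ be such that $Q_{n_j}(\mu_j)\to Q$. Then $Q$
is stationary and $\limsup_j\E\bar d_{n_j}(\mu_j,\rho_R)\le J(Q)$.
\end{lemma}

\begin{proof}
Stationarity follows as for limit priors. Fix $k$, a measure $\mu$ and $n>k$, and
let $m$ be the mixture of $Q_{n-k}(\mu)$. On words of length $k+1$, the measure $m$
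is the average of the distributions of the $n-k$ windows $x_{t-k:t}$, $k<t\le n$.
Take $q(b|w)=m(b|w)$ in \eqref{eq:markov}. The expectation of the first term on the
right is then $(n-k)(H_{k+1}(m)-H_k(m))$. Subtracting \eqref{eq:chain} gives
\[
 \E\bar d_n(\mu,\rho_R)\le H_{k+1}(m)-H_k(m)-\int H_1\,dQ_n(\mu)
 +\frac{\gamma_k\log(n+1)}n .
\]
Along $(\mu_j,n_j)$ we have $m\to\overline Q$, so the right side tends to
$H_{k+1}(\overline Q)-H_k(\overline Q)-\int H_1\,dQ$. Now let $k\to\infty$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:low}
Let $Q$ be a stationary prior and $\rho$ any predictor.
\begin{itemize}
\item[(a)] $\int\liminf_n\E\bar d_n(\nu,\rho)\,dQ(\nu)\ge J(Q)$.
\item[(b)] If $J(Q)>0$, then $\int\E a_t(\nu,\rho)\,dQ(\nu)\ge c$ for all $t$,
where $c>0$ depends only on $J(Q)$ and $|\X|$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $S_0=\nu$ from $Q$, and then the letters from $\nu$. The process
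$(S_{t-1},x_t)_{t\ge1}$ is stationary, and the letters alone have distribution
$\overline Q$.

(a) We have $\nu(x_{1:n})=\prod_{t\le n}S_{t-1}(x_t)$. By the ergodic theorem,
$-\frac1n\log\nu(x_{1:n})$ converges a.s.\ to a variable $F$ with mean
$\int H_1\,dQ$. By the Shannon--McMillan--Breiman theorem for stationary, not
necessarily ergodic, measures \cite{Gra90}, $-\frac1n\log\overline Q(x_{1:n})$
converges a.s.\ to a variable $G$ with mean $h(\overline Q)$. The ratio
$\rho(x_{1:n})/\overline Q(x_{1:n})$ is a nonnegative supermartingale under
$\overline Q$ and so is a.s.\ bounded, as in Barron's argument \cite{Bar85}.
Therefore
\[
 Z_n=\frac1n\log\frac{\nu(x_{1:n})}{\rho(x_{1:n})}
 \quad\text{satisfies}\quad \liminf_nZ_n\ge G-F\ \text{ a.s.}
\]
Since $\log^+u\le u$, we have $\E_\nu Z_n^-\le1/n$. Fatou's lemma for $Z_n^+$ now
gives $\liminf_n\E_\nu Z_n\ge\E_\nu(G-F)$ for $Q$-almost every $\nu$. Integrate
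over $\nu$.

(b) Every predictor $\tilde\rho$ satisfies
\[
 \int\E d_t(\nu,\tilde\rho)\,dQ
 =-\E_{\overline Q}\log\tilde\rho(x_t|x_{<t})-\int H_1\,dQ\ \ge J(Q),
\]
because the first term is at least
$H_t(\overline Q)-H_{t-1}(\overline Q)\ge h(\overline Q)$. For a distribution $p$ on
$\X$ put $\tilde p=(1-\eta)p+\eta/|\X|$. For any two distributions $p,q$,
\[
 \sum_bp_b\log\frac{p_b}{\tilde q_b}
 =\sum_bp_b\log\frac{p_b}{\tilde p_b}+\sum_bp_b\log\frac{\tilde p_b}{\tilde q_b}
 \le-\log(1-\eta)+\frac{|\X|}\eta\|p-q\|_1 .
\]
Let $\tilde\rho$ be obtained by smoothing each forecast of $\rho$ in this way, with
$\eta=1-e^{-J(Q)/2}$. The claim follows with $c=\eta J(Q)/(2|\X|)$.
\end{proof}

\begin{theorem}[Variational principle]\label{th:var}
For a time-invariant class $\cC$ let $\kappa(\cC)=\sup_{\mu\in\cC}\kappa(\mu)$. Then
\begin{align*}
 \inf_\rho\sup_{\mu\in\cC}\liminf_n\E\bar d_n(\mu,\rho)
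 &=\sup_{\mu\in\cC}\limsup_n\E\bar d_n(\mu,\rho_R)=\kappa(\cC)\\
 &=\sup\{J(Q):Q\text{ is stationary and carried by }\cC\}.
\end{align*}
\end{theorem}

\begin{proof}
Each of the four quantities is at most the next, and the last is at most the first.
The first inequality is trivial. For the second, take a subsequence realizing the
upper limit, refine it so that $Q_n(\mu)$ converges, and apply Lemmas~\ref{lem:up}
and~\ref{lem:kappa}. The third follows from Lemma~\ref{lem:kappa} and time
invariance. The last is Lemma~\ref{lem:low}(a).
\end{proof}

The same optimality passes to every measure that dominates $\rho_R$ with
subexponentially decreasing coefficients. Examples are $\rho_R$ contaminated with
an arbitrary measure, and Solomonoff's normalized mixture.

\begin{theorem}[The largest predictable class]\label{th:largest}
The class $\cU=\{\mu:\kappa(\mu)=0\}$ is time-invariant and contains all stationary
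measures. For a time-invariant class $\cC$ the following are equivalent.
\begin{itemize}
\item[(i)] Some predictor predicts every $\mu\in\cC$ in the sense $\E\bar a$.
\item[(ii)] $\cC\subseteq\cU$.
\item[(iii)] $\rho_R$ predicts every $\mu\in\cC$ in the sense $\E\bar d$.
\item[(iv)] There is a measure $\rho$ such that for every $\mu\in\cC$ there are
$c_n\in(0,1]$ with $\log c_n^{-1}=o(n)$ and
$\mu\{\rho(x_{1:n})\ge c_n\mu(x_{1:n})\}\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q$ be a limit prior of some $\mu\in\cU$, so that $J(Q)=0$. Run the chain of
states from $S_0\sim Q$. For continuous $f$, the averages
$\frac1n\sum_{t<n}f(S_t)$ converge a.s.\ by the ergodic theorem. Condition on $S_0$,
use bounded convergence, and let $f$ range over a countable dense set. This shows
that $Q_n(\nu)$ converges for $Q$-almost every $\nu$. Moreover
$\int Q_n(\nu)\,dQ(\nu)=Q$. By Lemma~\ref{lem:kappa} and the concavity of $J_k$,
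\[
 \int\kappa\,dQ\le\frac1k\int\lim_nJ_k(Q_n(\nu))\,dQ(\nu)\le\frac{J_k(Q)}k
 \ \longrightarrow\ 0\qquad(k\to\infty).
\]
Hence the Borel set $\cU$ carries $Q$. If $\mu$ is stationary, then
\[
 J_k(Q_n(\mu))=H_k(\mu)-\frac1n\sum_{t<n}\bigl(H_{t+k}(\mu)-H_t(\mu)\bigr)
 \ \longrightarrow\ H_k(\mu)-kh(\mu)=o(k),
\]
so $\mu\in\cU$.

(i)$\Rightarrow$(ii). Let $Q$ be a limit prior of a member of $\cC$. Since $\cC$
carries $Q$, bounded convergence gives $\int\E\bar a_n(\nu,\rho)\,dQ\to0$. By
Lemma~\ref{lem:low}(b), $J(Q)=0$.

(ii)$\Rightarrow$(iii) is contained in Theorem~\ref{th:var}.

(iii)$\Rightarrow$(iv). The positive part of
$\frac1n\log(\mu(x_{1:n})/\rho_R(x_{1:n}))$ has expectation at most
$\delta_n=\E\bar d_n(\mu,\rho_R)+1/n$. Take $\rho=\rho_R$ and
$c_n=\exp(-n\sqrt{\delta_n})$, and apply Markov's inequality.

(iv)$\Rightarrow$(i). By \eqref{eq:cont}, $\rho'$ predicts each $\mu\in\cC$ in the
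sense $\E\bar d$.
\end{proof}

The members of $\cU$ need not be stationary. The next statement shows, however, that
seen from a typical late time they look like stationary processes conditioned on
their own past. In this sense stationarity is the only reason why a time-invariant
class can be predictable.

\begin{proposition}[Priors of rate zero]\label{prop:zero}
A stationary prior $Q$ has $J(Q)=0$ if and only if it is the distribution of the
random measure $m(\,\cdot\,|x_{-\infty:0})$ for some two-sided stationary measure $m$.
\end{proposition}

\begin{proof}
If $Q$ has this form, then $\overline Q=m$ on the future and $\int H_1\,dQ=h(m)$.
Conversely, extend the stationary process $(S_t,x_t)$ to all integer times. Given
all variables up to time $0$, the future letters have distribution $S_0$. Thus
\[
 I(S_0;x_{1:k}\mid x_{-\infty:0})=kh(\overline Q)-\int H_k\,dQ=kJ(Q).
\]
If this vanishes for all $k$, then $S_0=\overline Q(\,\cdot\,|x_{-\infty:0})$ a.s.
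\end{proof}

For homogeneous classes, pointwise prediction in expectation implies both uniform
and almost sure prediction. Let $\capa_n(\cC)$ be the channel capacity, that is, the
maximum of $J_n(W)$ over priors on $\cC$.

\begin{theorem}[Uniform and almost sure prediction]\label{th:hom}
If $\cC$ is homogeneous, then
\[
 \kappa(\cC)=\inf_n\frac{\capa_n(\cC)}n=\lim_n\frac{\capa_n(\cC)}n
 =\lim_n\sup_{\mu\in\cC}\E\bar d_n(\mu,\rho_R),
\]
and $\limsup_n\bar d_n(\mu,\rho_R)\le\kappa(\cC)$ $\mu$-a.s.\ for every $\mu\in\cC$.
\end{theorem}

\begin{proof}
We have $J(Q)\le J_n(Q)/n$, and mutual information is at most the mean divergence
from any fixed measure. Hence
\[
 \kappa(\cC)\le\capa_n(\cC)/n\le\sup_{\mu\in\cC}\E\bar d_n(\mu,\rho_R)
 \quad\text{for all }n .
\]
For any $\mu_j\in\cC$ and $n_j\to\infty$, the limit points of $Q_{n_j}(\mu_j)$ are
priors on $\cC$. By Lemma~\ref{lem:up} and Theorem~\ref{th:var}, the upper limit of
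the right side is therefore at most $\kappa(\cC)$.

Now fix $\mu\in\cC$ and let $\widehat Q_n=\frac1n\sum_{t<n}\delta_{S_t}$. The
following three statements hold almost surely, by the strong law for martingales.
\begin{itemize}
\item For all continuous $f$, $\int f\,d\widehat Q_n-\int f\,d(T\widehat Q_n)\to0$.
Use the bounded differences $f(S_{t+1})-\E(f(S_{t+1})|x_{1:t})$ for a countable dense
set of functions $f$.
\item For all words $w$, the frequency of $w$ in $x_{1:n}$ differs from
$\frac1n\sum_{t<n}S_t(w)$ by $o(1)$. Use the differences
$\mathbf 1\{x_{t+1:t+|w|}=w\}-S_t(w)$ along each residue class of $t$ modulo $|w|$.
\item $\bar d_n(\mu,\rho_R)=-\frac1n\log\rho_R(x_{1:n})-\int H_1\,d\widehat Q_n+o(1)$.
Here $d_t+H_1(S_{t-1})$ is the conditional expectation of
$-\log\rho_R(x_t|x_{<t})$. This variable lies in $[0,\log(t+|\X|)]$, since each
forecast of $\rho_R$ is an average of forecasts of the $\rho_L^k$.
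\end{itemize}
Fix a sequence on which all three hold, and any subsequence of times along which
$\widehat Q_n$ converges, say to $Q$. By the first statement $Q$ is a stationary prior
on $\cC$. Apply \eqref{eq:markov} with $q$ the empirical kernel of $x_{1:n}$. By the
second statement, the upper limit of $-\frac1n\log\rho_R(x_{1:n})$ along the
subsequence is at most $H_{k+1}(\overline Q)-H_k(\overline Q)$, for every $k$. By the
third, the upper limit of $\bar d_n$ is at most $J(Q)\le\kappa(\cC)$.
\end{proof}

So the capacity condition of \cite{Rya10}, which is not necessary in general, is
necessary for homogeneous classes. If $\cC$ consists of the point masses on a
subshift, then stationary priors correspond to invariant measures, $J$ is their
entropy, and $\capa_n$ is the logarithm of the number of words of length $n$. In this
case Theorems~\ref{th:var} and~\ref{th:hom} give back the variational principle for
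topological entropy.

Averaging over time is essential for a single predictor to suffice.

\begin{proposition}[No common predictor on every step]\label{prop:step}
For every predictor $\rho$ on $\{0,1\}$ there is a homogeneous class which is
predictable in the senses $d$ and $a$, but not by $\rho$.
\end{proposition}

\begin{proof}
Build a sequence in stages. At stage $i$ append $i$ zeros, and then a letter to which
$\rho$ gives probability at most $1/2$. On this sequence $a_t\ge1$ infinitely often.
Closing the set of its shifts adds only sequences with at most one $1$. The point
masses on this closure form a countable homogeneous class. A mixture of them with
positive weights has $\sum_td_t<\infty$ on each.
\end{proof}

The table records, for each criterion, whether one predictor serves all homogeneous
classes that are predictable under that criterion. The four criteria marked $+$ admit
exactly the same homogeneous classes.
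\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}\hline
 $\E\bar d$&$\bar d$&$d$&$\E\bar a$&$\bar a$&$a$\\\hline
 $+$&$+$&$-$&$+$&$+$&$-$\\\hline
\end{tabular}
\end{center}

\section{Active Learning in Time-Invariant Classes}\label{sec:act}

At each step the learner now chooses an action $y_t$ from a finite set $\Y$ with
$|\Y|\ge2$, observes $x_t\in\X$, and earns $r(y_t,x_t)\in[0,1]$. Histories are words
in the letters $z_t=(y_t,x_t)$.

An \emph{environment} is a function $\mu\ge0$ on histories such that
$\mu(\emptyset)=1$ and $\sum_x\mu(z\,(y,x))=\mu(z)$ for every history $z$ and action
$y$. The number $\mu(z)$ is the probability of the observations in $z$ when the
actions in $z$ are taken. Environments form a compact convex set. States $\mu^z$ and
$S_t$, priors and mixtures are defined as before.

A \emph{policy} $\pi$ gives a distribution of the next action after each history. With
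$\pi(z)=\prod_t\pi(y_t|z_{<t})$, the history $z$ has probability $\pi(z)\mu(z)$, and we
call this measure $\pi\mu$. A random choice among policies is again a policy, and over
a finite horizon every policy is a mixture of finitely many deterministic ones. Let
$v_n(\mu,\pi)$ be the expected total reward of the first $n$ steps. It is affine in
each argument, and $v_n(\mu)=\max_\pi v_n(\mu,\pi)$ is continuous and convex. The
\emph{regret rate} of a sequence of policies is
\[
 R(\mu,(\pi_n))=\limsup_n\frac{v_n(\mu)-v_n(\mu,\pi_n)}n .
\]
As in \cite{Hut02}, the sequence is \emph{self-optimizing} for $\cC$ if this vanishes
for all $\mu\in\cC$. Our lower bounds allow the policy to depend on the horizon in
this way. The policy that attains them does not depend on it.

The state now depends on past actions, so $Q_n(\mu)$ is replaced by a set of priors.
Let $T_t^\pi W$ be the distribution of the state after $\pi$ has acted for $t$ steps in
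an environment drawn from $W$:
\[
 \int f\,d(T^\pi_tW)=\int\sum_{|z|=t}\pi(z)\nu(z)f(\nu^z)\,dW(\nu).
\]
As before, $T_t^\pi$ is continuous and affine. Put
\[
 \cW_n(\mu)=\Bigl\{\frac1n\sum_{t=0}^{n-1}T_t^{\pi_t}\delta_\mu:\
 \pi_0,\dots,\pi_{n-1}\text{ are policies}\Bigr\}.
\]
This set is the convex hull of finitely many priors. A \emph{limit prior} of $\mu$ is a
limit of priors $W_j\in\cW_{n_j}(\mu)$ with $n_j\to\infty$. With this understanding,
Definition~\ref{def:inv} applies to classes of environments word for word.

Suppose that someone acts arbitrarily until a uniformly random time before $n$, and a
successor then takes over for $k$ steps. The reward per step that the successor can
secure is
\[
 A_{k,n}(\mu)=\frac1k\min_{W\in\cW_n(\mu)}\int v_k\,dW
 \qquad\text{or}\qquad
 B_{k,n}(\mu)=\frac1k\min_{W\in\cW_n(\mu)}v_k(\overline W).
\]
The first applies if the successor is told the time and the history, and the second if
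the successor is told neither.

\begin{definition}[Forgiving environments; the newcomer's loss]\label{def:forg}
An environment $\mu$ is \emph{forgiving} if for every $\eps>0$ there are arbitrarily
large $k$ such that $A_{k,n}(\mu)\ge v_n(\mu)/n-\eps$ for all large $n$. For any $\mu$
we put
\[
 \beta(\mu)=\inf_k\limsup_n\Bigl(\frac{v_n(\mu)}n-B_{k,n}(\mu)\Bigr).
\]
\end{definition}

Being forgiving is a relative of value-stability \cite{RH08}, with a recovery time that
does not grow with the length of the history. It concerns only a learner who knows
everything. If the observations do not depend on the actions, then
$v_n(\mu)=\sum_{t<n}\E v_1(S_t)$ and $A_{k,n}(\mu)\ge(v_n(\mu)-k)/n$. So every
prediction problem with finitely many actions and an arbitrary loss is forgiving. The
next statement gives a second supply of examples.

\begin{proposition}[Constant value]\label{prop:const}
Let $\cC$ be homogeneous, and let $\limsup_nv_n(\nu)/n$ have the same value $V$ for all
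$\nu\in\cC$. Then $v_n(\nu)/n\to V$ for all $\nu\in\cC$, and all members of $\cC$ are
forgiving.
\end{proposition}

\begin{proof}
The case $V=0$ is trivial, so let $0<\eps<V$. The open sets
$\{\nu:v_k(\nu)>k(V-\eps)\}$ cover $\cC$, and hence those with $k\le K$ do, for some
$K$. Since $v_n(\nu)\ge v_k(\nu)+\min_\cC v_{n-k}$, induction gives
$\min_\cC v_n\ge(n-K)(V-\eps)$. Both claims follow, because
$A_{k,n}\ge\min_\cC v_k/k$.
\end{proof}

\paradot{The policy \boldmath$\pi^*$}
We use the bandit algorithm Exp3 \cite{ACFS02}, in the form of
\cite[Thm.~3.1]{BC12}. Suppose there are $N$ arms and $j$ rounds, with gains in $[0,1]$
that may depend on the earlier rounds. Then the expected total gain of Exp3 is at
least the expected sum of the gains assigned to any fixed arm, minus $\sqrt{2jN\log N}$.

Let $N(k)\ge2^k$ be the number of deterministic $k$-step policies. Let $k_j$ be the
largest $k\ge1$ with $N(k)\le\sqrt j$, or $1$ if there is none. Time is divided into
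epochs, the $j$th of length $L_j=(j+1)k_j$. In epoch $j$ the policy $\pi^*$ does the
following.
\begin{itemize}
\item It draws $U_j$ uniformly from $\{0,\dots,k_j-1\}$ and plays a fixed action $U_j$
times.
\item It plays $j$ blocks of length $k_j$. In each block it follows a deterministic
$k_j$-step policy, which sees only that block. These policies are the arms of a new copy
of Exp3, and the gain of a round is the reward of the block divided by $k_j$.
\item It plays the fixed action until the epoch ends.
\end{itemize}
Note that $k_j\to\infty$ and $L_j=O(j\log j)$, while $L_1+\dots+L_j\ge j^2/2$.

\begin{lemma}[\boldmath $\pi^*$ matches the newcomer]\label{lem:agent}
For every $k$ there are numbers $\eps_n\to0$ such that
$v_n(\mu,\pi^*)/n\ge B_{k,n}(\mu)-\eps_n$ for all environments $\mu$ and all $n$.
\end{lemma}

\begin{proof}
Fix $\mu$ and $n$. By the minimax theorem there is a randomized $k$-step policy $\sigma$
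with $v_k(\overline W,\sigma)\ge kB_{k,n}(\mu)$ for all $W\in\cW_n(\mu)$. Put
$\ell(t)=\min_\pi\E_{\pi\mu}v_k(S_t,\sigma)\in[0,k]$. The policies $\pi_t$ in the
definition of $\cW_n(\mu)$ are chosen separately, so
\begin{equation}\label{eq:ell}
 \frac1k\sum_{t<n}\ell(t)\ge nB_{k,n}(\mu).
\end{equation}

Consider an epoch $j$ with $K=k_j\ge k$, which begins after $t_0$ steps. Put
$m=\lfloor K/k\rfloor$ and $N=N(K)$. Let $\sigma'$ be a $K$-step policy that starts by
running $\sigma$ afresh $m$ times. It is a mixture of arms. At the start $t$ of a block,
imagine drawing an outcome for every arm from the current state $S_t$, the outcome of the
chosen arm being the real one. This assigns gains to all arms. Hence, given $U_j$ and the
history before the epoch, the expected reward of the epoch is at least
\begin{equation}\label{eq:exp3}
 \sum_{i=0}^{j-1}\E\,v_K(S_{t_0+U_j+iK},\sigma')-K\sqrt{2jN\log N},
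\end{equation}
where the expectations are conditional on the same data.

Now condition on $U_j$ only. With $U_j$ fixed, $\pi^*$ is still a policy, and so is
$\pi^*$ up to time $t$ followed by several runs of $\sigma$. Therefore
$\E(v_K(S_t,\sigma')|U_j)\ge\sum_{s<m}\ell(t+sk)$ at each block start $t$. Let $\Sigma$
be the sum of $\ell(t)$ over $t_0\le t<t_0+L_j$. Averaging over $U_j$, we find that the
sum in \eqref{eq:exp3} has expectation at least
\[
 \frac1K\sum_{s<m}\ \sum_{t=t_0}^{t_0+jK-1}\ell(t+sk)
 \ \ge\ \frac mK(\Sigma-Kk)\ \ge\ \frac\Sigma k-\frac{kL_j}K-K .
\]
Here we used that each inner sum omits $K$ terms of $\Sigma$, and that $\Sigma\le kL_j$.
So the expected reward of the epoch falls short of $\Sigma/k$ by at most
\[
 L_j\Bigl(\frac k{k_j}+\frac1{j+1}+\sqrt{\frac{2N\log N}j}\Bigr)=o(L_j).
\]
The epochs with $k_j<k$ and the last, incomplete epoch have total length $o(n)$. None of
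these error terms depends on $\mu$ or $\sigma$. Sum over the epochs and use
\eqref{eq:ell}.
\end{proof}

For the lower bound we can no longer use a stationary prior, since the learner steers the
state. The substitute is a single prior that is hard at all horizons at once. Call a
nonempty compact set $\cW$ of priors \emph{stable} if $T_s^\sigma\cW\subseteq\cW$ for all
$s$ and all policies $\sigma$, and put
\[
 u_k(\cW)=\min_{W\in\cW}v_k(\overline W).
\]
The following is a controlled version of a lemma of Peres on ergodic averages
\cite{Per88}.

\begin{lemma}[One prior for all horizons]\label{lem:prior}
If $\cW$ is stable, then $u_{k+l}\ge u_k+u_l$, so that $u_k/k$ converges to
$u(\cW)=\sup_ku_k/k$. Moreover, some $W^*\in\cW$ satisfies
\[
 v_k(\overline{W^*})\le k\,u(\cW)\quad\text{for every }k\ge1 .
\]
\end{lemma}

\begin{proof}
Let $W\in\cW$. Play an optimal $k$-step policy $\sigma$ for $\overline W$. Then discard the
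history and play an optimal $l$-step policy for the mixture of $T_k^\sigma W\in\cW$. This
shows that
\begin{equation}\label{eq:concat}
 v_{k+l}(\overline W)\ge v_k(\overline W)+u_l ,
\end{equation}
which gives superadditivity.

Write $u=u(\cW)$ and suppose that no $W^*$ exists. Then the open sets
$\{W:v_k(\overline W)>k(u+1/i)\}$, for $k,i\ge1$, cover $\cW$. By compactness there are $K$
and $\eps>0$ such that every $W\in\cW$ has some $k\le K$ with
$v_k(\overline W)\ge k(u+\eps)$. The inequality $u_n\ge(n-K)(u+\eps)$ is trivial for
$n\le K$, and follows for all $n$ by induction from \eqref{eq:concat}. This contradicts
$u_n/n\to u$.
\end{proof}

The nonempty compact sets of priors form a compact space in the Hausdorff metric. On this
space the minimum of a fixed continuous function, such as $u_k$, is continuous. Let
$\Gamma(\mu)$ be the compact set of limit points of the pairs $(v_n(\mu)/n,\cW_n(\mu))$.

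\begin{lemma}[Limit sets]\label{lem:sets}
Let $(g,\cW)\in\Gamma(\mu)$. Then $\cW$ is stable and consists of limit priors of $\mu$. If
$\mu$ is forgiving, then for every $\eps>0$ there are arbitrarily large $k$ with
\begin{equation}\label{eq:forg}
 \int v_k\,dW\ge k(g-\eps)\quad\text{for all }W\in\cW .
\end{equation}
Finally, some $(g,\cW)\in\Gamma(\mu)$ satisfies $g-u(\cW)\ge\beta(\mu)$.
\end{lemma}

\begin{proof}
Every $W\in\cW$ is a limit of priors $W_j\in\cW_{n_j}(\mu)$. We have
$T_s^\sigma T_t^\pi=T_{t+s}^{\pi'}$, where $\pi'$ follows $\pi$ for $t$ steps and then starts
$\sigma$. Replacing at most $s$ of the $n_j$ terms of $T_s^\sigma W_j$ therefore gives an
element of $\cW_{n_j}(\mu)$. Passing to the limit, $T_s^\sigma W\in\cW$. Inequality
\eqref{eq:forg} is the limit of the inequality in Definition~\ref{def:forg}.

For each $k$, the maximum of $g-u_k(\cW)/k$ over $\Gamma(\mu)$ equals
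$\limsup_n(v_n(\mu)/n-B_{k,n}(\mu))$, which is at least $\beta(\mu)$. So the compact sets
\[
 \{(g,\cW)\in\Gamma(\mu):\ g-2^{-i}u_{2^i}(\cW)\ge\beta(\mu)\},\qquad i\ge0,
\]
are nonempty. By superadditivity they decrease. Any point of their intersection has the
required property.
\end{proof}

\begin{theorem}[One policy for all time-invariant classes]\label{th:act}
Every environment satisfies $R(\mu,\pi^*)\le\beta(\mu)$. Let $\cC$ be a time-invariant class
of environments and $(\pi_n)$ any sequence of policies.
\begin{itemize}
\item[(a)] If the members of $\cC$ are forgiving, then
\[
 \sup_{\mu\in\cC}R(\mu,\pi^*)=\sup_{\mu\in\cC}\beta(\mu)\le\sup_{\mu\in\cC}R(\mu,(\pi_n)).
\]
In particular, self-optimizing policies for $\cC$ exist if and only if $\beta$ vanishes on
$\cC$, and then $\pi^*$ is self-optimizing.
\item[(b)] Let $V=\inf_{\nu\in\cC}\liminf_nv_n(\nu,\pi_n)/n$. Whether or not the members of
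$\cC$ are forgiving, $\liminf_nv_n(\mu,\pi^*)/n\ge V$ for all $\mu\in\cC$.
\item[(c)] If $\cC$ is homogeneous, then under $\pi^*$ also
$\liminf_n\frac1n\sum_{t\le n}r(z_t)\ge V$ almost surely, for all $\mu\in\cC$.
\end{itemize}
\end{theorem}

\begin{proof}
The first claim is immediate from Lemma~\ref{lem:agent}.

(a) Fix $\mu\in\cC$. Choose $(g,\cW)\in\Gamma(\mu)$ with $g-u(\cW)\ge\beta(\mu)$, and take
$W^*\in\cW$ from Lemma~\ref{lem:prior}. By \eqref{eq:forg}, for each $\eps>0$ there are
arbitrarily large $k$ with
\[
 \int\frac{v_k(\nu)-v_k(\nu,\pi_k)}k\,dW^*(\nu)
 \ \ge\ g-\eps-\frac{v_k(\overline{W^*})}k\ \ge\ \beta(\mu)-\eps .
\]
The integrands lie in $[0,1]$, so the reverse Fatou lemma gives
$\int R(\nu,(\pi_n))\,dW^*\ge\beta(\mu)$. Since $W^*$ is a limit prior of $\mu$, it is carried
by $\cC$. Hence $\sup_{\nu\in\cC}R(\nu,(\pi_n))\ge\beta(\mu)$. This applies to $\pi_n=\pi^*$
as well, which gives the equality.

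(b) Fix $\mu\in\cC$ and a subsequence realizing $\liminf_nv_n(\mu,\pi^*)/n$. Refine it so that
it defines a point $(g,\cW)$ of $\Gamma(\mu)$. By Lemma~\ref{lem:agent}, the lower limit is at
least $u_k(\cW)/k$ for every $k$, and so at least $u(\cW)$. Take $W^*\in\cW$ from
Lemma~\ref{lem:prior}. It is carried by $\cC$, and Fatou's lemma gives
\begin{equation}\label{eq:V}
 V\le\int\liminf_k\frac{v_k(\nu,\pi_k)}k\,dW^*(\nu)\le u(\cW).
\end{equation}

(c) The set $\cW$ of all priors on $\cC$ is stable, and \eqref{eq:V} holds for it. Fix $k$. By
the minimax theorem there is a policy $\sigma$ with $v_k(\nu,\sigma)\ge u_k(\cW)$ for all
$\nu\in\cC$. With this $\sigma$, each term of the sum in \eqref{eq:exp3} is at least
$\lfloor k_j/k\rfloor u_k$. So, given the past, the expected reward of epoch $j$ is at least
$L_j(u_k/k-o(1))$, with a nonrandom $o(1)$. The reward itself lies in $[0,L_j]$, and
$\sum_jL_j^2/(L_1+\dots+L_j)^2<\infty$. By the strong law for martingales, the lower limit of
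the average reward at the ends of the epochs is a.s.\ at least $u_k/k$. An incomplete epoch
contributes $o(n)$. Let $k\to\infty$.
\end{proof}

Part (c) covers the almost sure notion of self-optimization used in \cite{RH08}. Take any union
of homogeneous classes, on each of which the optimal value is constant. If each of them has a
policy which attains that value, then $\pi^*$ attains it almost surely on the whole union.

Finally, we connect the two halves of the paper and extend the dominance theorem of
\cite{RH06} to active learning.

\begin{theorem}[Predictable implies learnable]\label{th:predact}
Let $\cC$ be a time-invariant class of forgiving environments. Suppose that for each policy
$\pi$ some predictor $\rho_\pi$ predicts all the measures $\pi\mu$, $\mu\in\cC$, in the sense
$\E\bar d$. Then $\pi^*$ is self-optimizing for $\cC$.

The hypothesis holds if some environment $\rho$ satisfies $\rho(z_{1:n})\ge c_n\mu(z_{1:n})$
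for all $\mu\in\cC$ and all histories, where $\log c_n^{-1}=o(n)$ and $c_n$ may depend on $\mu$.
\end{theorem}

\begin{proof}
For the last sentence take $\rho_\pi=\pi\rho$. For the main claim, fix $\mu\in\cC$ and take
$g,\cW,W^*$ as in the proof of Theorem~\ref{th:act}(a). It suffices to show $u(\cW)\ge g$, since
then $\beta(\mu)\le0$. Put $\xi=\overline{W^*}$, and fix $\eps\in(0,1)$ and a $k$ satisfying
\eqref{eq:forg}.

Let $\pi$ work in blocks of length $k$. After a history $z$ it uses a $k$-step policy $\sigma_z$,
which with probability $1-\eps$ plays optimally for $\xi^z$, and with probability $\eps$ plays
uniformly at random. Thus $\sigma_z(w)\ge\eps|\Y|^{-k}$ for all histories $w$ of length $k$. Draw
$\nu$ from $W^*$ and run $\pi$ in $\nu$. Then
\[
 \frac1nI(\nu;z_{1:n})\le\int\E\bar d_n(\pi\nu,\rho_\pi')\,dW^*(\nu)\ \longrightarrow\ 0 ,
\]
by \eqref{eq:cont} for the alphabet $\Y\times\X$, bounded convergence, and the fact that $\cC$
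carries $W^*$.

For $z=z_{1:ik}$, let $D_i$ be the KL divergence of $\sigma_z\nu^z$ from $\sigma_z\xi^z$ on
histories of length $k$. By the chain rule, $\sum_{i<M}\E D_i=I(\nu;z_{1:Mk})=o(M)$. By Pinsker's
inequality,
\[
 |v_k(\nu^z)-v_k(\xi^z)|\le k\sum_{|w|=k}|\nu^z(w)-\xi^z(w)|
 \le\frac{k|\Y|^k}\eps\sqrt{2D_i}.
\]
By Jensen's inequality, the expectations of these differences over $i<M$ sum to $o(M)$.

The state $\nu^z$ has distribution $T_{ik}^\pi W^*\in\cW$, so $\E v_k(\nu^z)\ge k(g-\eps)$ by
\eqref{eq:forg}. The expected reward of the block following $z$ is at least
$(1-\eps)\E v_k(\xi^z)$. Consequently
\[
 u(\cW)\ge\frac{v_{Mk}(\xi,\pi)}{Mk}\ge(1-\eps)(g-\eps)-o(1).
\]
Let $M\to\infty$ and then $\eps\to0$.
\end{proof}

\section{Miscellaneous}\label{sec:misc}

\paradot{Recurrent models}
Let $\Theta\subset\mathbb R^d$ be compact, and let $p(\cdot|\theta)$ be a distribution on $\X$ that
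depends continuously on $\theta\in\Theta$. For each letter $b$, let $f_b$ be a $C^1$ map of
$\mathbb R^d$ with $f_b(\Theta)\subseteq\Theta$. Starting from $\theta_0=\theta$, draw $x_t$ from
$p(\cdot|\theta_{t-1})$ and set $\theta_t=f_{x_t}(\theta_{t-1})$. The resulting measures $\mu_\theta$
form a homogeneous class $\cC_\Theta$. A smooth recurrent network that is fed its own output is an
example.

For a word $w$ of length $m$ write $f_w=f_{w_m}\circ\dots\circ f_{w_1}$. For a matrix $A$ with
singular values $s_i$ write $\varphi(A)=\prod_i\max(1,s_i)$. Put
\[
 \Lambda_m=\max_{\theta\in\Theta}\sum_{|w|=m}\mu_\theta(w)\log\varphi(Df_w(\theta)).
\]
The growth rate of $\Lambda_m$ plays the role of the sum of the positive Lyapunov exponents. The
next proof adapts Ruelle's entropy inequality \cite{Rue78}.

\begin{proposition}[Unpredictability requires expansion]\label{prop:ruelle}
$\kappa(\cC_\Theta)\le\liminf_m\Lambda_m/m$.
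\end{proposition}

\begin{proof}
Every prior on $\cC_\Theta$ is the image of a distribution of $\theta_0$. Fix such a distribution,
an integer $m$ and $\eps>0$. Partition $\mathbb R^d$ into cubes of side $\delta$. Let $c_i$ be the
cube containing $\theta_{im}$, and let $w_i=x_{im+1:(i+1)m}$. Then
\[
 H(x_{1:Mm})\le H(c_0)+\sum_{i<M}\bigl(H(w_i|c_i)+H(c_{i+1}|c_i,w_i)\bigr).
\]
For small $\delta$, uniform continuity gives $H(w_i|c_i)\le\E H_m(\mu_{\theta_{im}})+\eps$. The terms
$\E H_m(\mu_{\theta_{im}})$ sum to $H(x_{1:Mm}|\theta_0)$.

Also for small $\delta$, if a cube $c$ contains $\theta\in\Theta$ and $|w|=m$, then $f_w(c)$ lies
within $\delta$ of $f_w(\theta)+Df_w(\theta)(c-\theta)$. The cubes meeting $f_w(c)$ thus lie in a box
with half-sides $\delta(\sqrt d\,s_i+1+\sqrt d)$, where $s_i$ are the singular values of
$Df_w(\theta)$. Comparing volumes, there are at most $K_d\,\varphi(Df_w(\theta))$ of them, with
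$K_d=(6\sqrt d)^d$. Hence $H(c_{i+1}|c_i,w_i)\le\log K_d+\Lambda_m$.

Altogether $I(\theta_0;x_{1:Mm})\le H(c_0)+M(\eps+\log K_d+\Lambda_m)$, where $H(c_0)$ is finite. So
$J(Q)\le(\eps+\log K_d+\Lambda_m)/m$ for every stationary prior $Q$ on $\cC_\Theta$. Apply
Theorem~\ref{th:var}.
\end{proof}

Thus $\rho_R$ predicts, in the sense $\bar d$, every recurrent model with $\Lambda_m=o(m)$, without
knowing its dimension, its maps or its initial state.

\paradot{Drift and change points}
Let $\cC$ be homogeneous and predictable, and fix a metric on $\cP$. Let $\mu$ be any measure with
$\frac1n\sum_{t<n}\E\operatorname{dist}(S_t,\cC)\to0$. Its limit priors are stationary priors on
$\cC$, so they have rate zero and $\mu\in\cU$. Prediction therefore survives slow drift of the
parameters within a compact family, and arbitrary changes of state at a set of times of density zero.

\paradot{Environments with infinite memory}
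Let the probability of the next observation be a positive continuous function of the current action
and of the left-infinite history. The environments obtained from all possible prehistories form a
homogeneous class. By uniform continuity, the log-likelihoods of any two of them differ by $o(n)$, so
each dominates all the others with subexponentially decreasing coefficients. Suppose that the optimal
value does not depend on the prehistory. Then Proposition~\ref{prop:const},
Theorem~\ref{th:predact} and Theorem~\ref{th:act}(c) show that $\pi^*$ attains it almost surely. For
positive kernels this removes the finite-memory assumption of \cite{FMVW10}, and no rate of
forgetting is needed.

\paradot{The hypotheses are needed}
Stability under conditioning alone is not enough. Given $\rho$, take a binary sequence each of whose
letters has $\rho$-conditional probability at most $1/2$. The point masses on its shifts form a
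countable, hence predictable, class that is stable under conditioning, and $\rho$ fails on it.

Nor is it enough for the class to be closed and stable under the shift. Divide time into blocks, the
$i$th of length $2i$. Fill the first half of each block with fair bits, and the second half with the
same bits plus a fixed mask, modulo $2$. The shifts of this measure converge to $\lambda$, and
together with $\lambda$ they form a countable closed class. The entropy rate is $\frac12\log2$ for
every choice of masks, while the average over uniformly random masks is $\lambda$. By
\eqref{eq:cont} and the reverse Fatou lemma, any given $\rho$ has
$\limsup_n\E\bar d_n\ge\frac12\log2$ for some choice of masks.

In Theorem~\ref{th:largest}(iv), dominance cannot be required on all words. For
$\alpha\in\{0,1,2,3\}^\infty$, let $\mu_\alpha$ emit the next letter of $\alpha$ with probability
$1/2$, and otherwise emit a fifth letter $*$ forever. Together with the point mass on $**\cdots$,
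these measures form a homogeneous class contained in $\cU$. But for every $\rho$ there is an $\alpha$
with $\rho(\alpha_{1:n})\le4^{-n}=2^{-n}\mu_\alpha(\alpha_{1:n})$ for all $n$.

Finally, Theorem~\ref{th:act}(a) fails for environments that do not forgive. Let the first action
decide whether all rewards are $1$ or all are $0$. Such an environment and its states form a
homogeneous class with a policy of zero regret. No policy serves two such classes whose good first
actions differ.

\section{Outlook and Conclusion}\label{sec:concl}

For time-invariant classes and averaged criteria, the three questions of the introduction have exact
answers. A class is predictable if and only if $\kappa$ vanishes on it. A class of forgiving
environments is learnable if and only if $\beta$ vanishes on it. When these quantities do not vanish,
their suprema are the minimax losses. In each setting one fixed method attains the minimax loss, so
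knowledge of the class brings no asymptotic advantage in the worst case.

Several things are not achieved. For classes that are not time-invariant our conditions are
sufficient but not necessary, and the examples above show that no single predictor can be optimal for
all of them. The same holds for prediction on every step as far as a single predictor is concerned,
and we give no criterion there. Theorem~\ref{th:act}(a) does not cover environments whose recovery
time grows with the length of the history. The results also say nothing about speed, where knowledge
of the class does help and $\pi^*$ is very slow. A natural next problem is to find out for which
families of homogeneous classes one method can match the optimal rates of convergence as well.

\begin{thebibliography}{99}\small

\bibitem{ADT12} R.~Arora, O.~Dekel and A.~Tewari. Online bandit learning against an adaptive
adversary: from regret to policy regret. In \emph{Proc.\ ICML}, 2012.

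\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic
multiarmed bandit problem. \emph{SIAM J.\ Computing}, 32, 2002.

\bibitem{Bar85} A.~R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford
University, 1985.

\bibitem{BNT01} W.~Bialek, I.~Nemenman and N.~Tishby. Predictability, complexity, and learning.
\emph{Neural Computation}, 13, 2001.

\bibitem{Bla57} D.~Blackwell. The entropy of functions of finite-state Markov chains. In
\emph{Trans.\ First Prague Conference on Information Theory}, 1957.

\bibitem{BC12} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic
multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5, 2012.

\bibitem{EKM05} E.~Even-Dar, S.~M. Kakade and Y.~Mansour. Reinforcement learning in POMDPs without
resets. In \emph{Proc.\ IJCAI}, 2005.

\bibitem{FM06} D.~P. de Farias and N.~Megiddo. Combining expert advice in reactive environments.
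\emph{J.\ ACM}, 53, 2006.

\bibitem{FMVW10} V.~F. Farias, C.~C. Moallemi, B.~Van Roy and T.~Weissman. Universal reinforcement
learning. \emph{IEEE Trans.\ Information Theory}, 56, 2010. arXiv:0707.3087.

\bibitem{Fur08} H.~Furstenberg. Ergodic fractal measures and dimension conservation. \emph{Ergodic
Theory and Dynamical Systems}, 28, 2008.

\bibitem{Gra90} R.~M. Gray. \emph{Entropy and Information Theory}. Springer, 1990.

\bibitem{Han21} S.~Hanneke. Learning whenever learning is possible: universal learning under general
stochastic processes. \emph{J.\ Machine Learning Research}, 22, 2021.

\bibitem{HS12} M.~Hochman and P.~Shmerkin. Local entropy averages and projections of fractal
measures. \emph{Annals of Mathematics}, 175, 2012.

\bibitem{Hut02} M.~Hutter. Self-optimizing and Pareto-optimal policies in general environments based
on Bayes-mixtures. In \emph{Proc.\ COLT}, 2002. arXiv:cs/0204040.

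\bibitem{Kni75} F.~B. Knight. A predictive view of continuous time processes. \emph{Annals of
Probability}, 3, 1975.

\bibitem{Mar85} B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori
information for adaptive stabilization. \emph{Systems \& Control Letters}, 6, 1985.

\bibitem{Mis76} M.~Misiurewicz. A short proof of the variational principle for a $\mathbb Z_+^N$
action on a compact space. \emph{Ast\'erisque}, 40, 1976.

\bibitem{Nog15} Y.~Noguchi. Merging with a set of probability measures: a characterization.
\emph{Theoretical Economics}, 10, 2015.

\bibitem{Per88} Y.~Peres. A combinatorial application of the maximal ergodic theorem. \emph{Bull.\
London Math.\ Soc.}, 20, 1988.

\bibitem{PH05} J.~Poland and M.~Hutter. Defensive universal learning with experts. In \emph{Proc.\
ALT}, 2005.

\bibitem{Rue78} D.~Ruelle. An inequality for the entropy of differentiable maps. \emph{Bol.\ Soc.\
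Brasil.\ Mat.}, 9, 1978.

\bibitem{Rya88} B.~Ryabko. Prediction of random sequences and universal coding. \emph{Problems of
Information Transmission}, 24, 1988.

\bibitem{Rya10} D.~Ryabko. On finding predictors for arbitrary families of processes. \emph{J.\
Machine Learning Research}, 11, 2010. arXiv:0912.4883.

\bibitem{Rya20} D.~Ryabko. \emph{Universal Time-Series Forecasting with Mixture Predictors}.
Springer, 2020. arXiv:2010.00297.

\bibitem{RH06} D.~Ryabko and M.~Hutter. On sequence prediction for arbitrary measures. Technical
Report IDSIA-13-06, 2006. arXiv:cs/0606077.

\bibitem{RH08} D.~Ryabko and M.~Hutter. On the possibility of learning in reactive environments with
arbitrary dependence. \emph{Theoretical Computer Science}, 405, 2008. arXiv:0810.5636.

\bibitem{SKLV18} V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant. Prediction with a short memory. In
\emph{Proc.\ STOC}, 2018. arXiv:1612.02526.

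\bibitem{Shi96} A.~N. Shiryaev. \emph{Probability}. Second edition, Springer, 1996.

\bibitem{Sol78} R.~J. Solomonoff. Complexity-based induction systems: comparisons and convergence
theorems. \emph{IEEE Trans.\ Information Theory}, 24, 1978.

\end{thebibliography}

\end{document}
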